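# On a reflection inequality for fractional Brownian motion and the efficiency of the maximum likelihood estimator in cusp statistical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen a theorem of Kordzakhia, Kutoyants, Novikov and Hin on estimating the location of a cusp in white noise. That theorem expresses the limit risks of the maximum likelihood and Bayesian estimators through fractional Brownian motion (fBm) with Hurst parameter $H$, but does not say how far apart they are. We prove that the maximum likelihood estimator is inefficient for every $H\in(0,1)$, and that for $H\le 1/2$ its risk is less than twice the minimax risk. The constant 2 is sharp: it is the limit of the ratio as $H\to0$. For $H>1/2$ we obtain the constant 8. We also show that the minimax constant equals $((3\sqrt6+o(1))/H)^{1/H}$ as $H\to0$.

## 1. Introduction and main results

The theory of Ibragimov and Khasminskii [10] shows that in many irregular models the maximum likelihood estimator (MLE) and the Bayesian estimator (BE) converge at the same rate, but to different functionals of the limit likelihood ratio. It is the BE that attains the minimax bound. This leaves the question of how much is lost by using the MLE.

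For cusp singularities the limits are functionals of fBm. This goes back to Prakasa Rao [17] for independent observations. The survey [6] describes the same limits for signals in noise, Poisson processes and diffusions.

Let $W^H$ be a standard two-sided fBm, that is, a continuous centred Gaussian process with $W^H_0=0$ and $\mathbf E(W_u^H-W_s^H)^2=|u-s|^{2H}$. Set
$$Y_u:=W^H_u-\tfrac12|u|^{2H},\qquad \mu_\beta(u):=\frac{e^{\beta Y_u}}{\int e^{\beta Y_s}ds},\quad \beta>0,$$
$$\xi_H:=\arg\max_u Y_u,\qquad \zeta_H:=\int u\,\mu_1(u)\,du .$$
Let $U_\beta$ have the conditional density $\mu_\beta$ given $Y$. Thus $U_1$ is a draw from the limit posterior distribution.

We consider the observations
$$dX_t=\big(q_\alpha(t-\theta)+S_0(t,\theta)\big)dt+\varepsilon\,dw_t,\qquad 0\le t\le T,\quad \theta\in\Theta=(\theta_1,\theta_2),\tag{1}$$
where $0<\theta_1<\theta_2<T$, $w$ is a Brownian motion, $S_0$ is continuously differentiable, and
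$$q_\alpha(x)=(a_+I\{x\ge0\}+a_-I\{x<0\})|x|^\alpha,\qquad |\alpha|<\tfrac12,\quad a_\pm>0 .$$
If $\alpha=0$ we assume $a_+\ne a_-$. Put
$$H=\alpha+\tfrac12,\qquad \Gamma_\alpha^2=\int(q_\alpha(y-1)-q_\alpha(y))^2dy,\qquad \varphi_\varepsilon=(\varepsilon/\Gamma_\alpha)^{1/H}.$$
Let $\hat\theta_\varepsilon$ be the MLE and $\tilde\theta_\varepsilon$ the posterior mean for a continuous positive prior. Extending Chernoyarov et al. [5], Kordzakhia et al. proved the following.

**Theorem A** ([12], Theorem 2). *As $\varepsilon\to0$, the errors $(\hat\theta_\varepsilon-\theta)/\varphi_\varepsilon$ and $(\tilde\theta_\varepsilon-\theta)/\varphi_\varepsilon$ converge in distribution to $\xi_H$ and $\zeta_H$. Their second moments converge to $\mathbf E\xi_H^2<\infty$ and $\mathbf E\zeta_H^2<\infty$. For any estimator $\theta_\varepsilon$ and any $\theta_0\in\Theta$,*
$$\liminf_{\delta\to0}\liminf_{\varepsilon\to0}\sup_{|\theta-\theta_0|\le\delta}\varphi_\varepsilon^{-2}\,\mathbf E_\theta(\theta_\varepsilon-\theta)^2\ge\mathbf E\zeta_H^2 .$$

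The loss from using the MLE is therefore measured by
$$r(H):=\mathbf E\xi_H^2/\mathbf E\zeta_H^2 .$$
To our knowledge, the only case settled analytically is $H=1/2$. There $\mathbf E\xi_{1/2}^2=26$, see [10], and Rubin and Song [18] computed $\mathbf E\zeta_{1/2}^2\approx19.23$. Identities and moment bounds for $\zeta_H$ are given in [15], [16]. Otherwise the two estimators have been compared by simulation [6], [12], [16]. In [12] the ratio grows from 1 to about 1.4 as $H$ falls from 1 to 0.3, and smaller values of $H$ were out of numerical reach.

Our first result says that for $H\le1/2$ the MLE is stochastically closer to the true value than a draw from the posterior.

**Theorem 1.** *Let $0<H\le1/2$. For every $x\ge 0$ the probability $\mathbf P(|U_\beta|>x)$ is nonincreasing in $\beta$, and*
$$\mathbf P(|\xi_H|>x)\le\mathbf P(|U_1|>x).$$
*Moreover, $|\xi_H|$ and $|U_1|$ have different distributions.*

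The proof is in Section 2. Our main result is the following strengthening of Theorem A.

**Theorem 2.** *In the model (1), the ratio $\mathbf E_\theta(\hat\theta_\varepsilon-\theta)^2/\mathbf E_\theta(\tilde\theta_\varepsilon-\theta)^2$ converges to $r(H)$, and*
$$1<r(H)<2\quad\text{for } -\tfrac12<\alpha\le0,\qquad 1<r(H)\le8\quad\text{for } 0<\alpha<\tfrac12 .\tag{2}$$
*Thus the MLE is never asymptotically efficient, but for $\alpha\le0$ any estimator $\theta_\varepsilon$ satisfies*
$$\liminf_{\delta\to0}\liminf_{\varepsilon\to0}\frac{\sup_{|\theta-\theta_0|\le\delta}\mathbf E_\theta(\theta_\varepsilon-\theta)^2}{\mathbf E_{\theta_0}(\hat\theta_\varepsilon-\theta_0)^2}>\frac12 .\tag{3}$$
*As $H\to1$ we have $r(H)\to1$. As $H\to0$,*
$$r(H)\to2,\qquad \mathbf E\zeta_H^2=\Big(\frac{3\sqrt6+o(1)}{H}\Big)^{1/H}.\tag{4}$$
*In particular, the constant 2 in (2) cannot be lowered.*

Relations (4) are proved in Section 4, and the other assertions in Section 3. The statements about $r(H)$ apply to every model with the limits $\xi_H$ and $\zeta_H$.

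## 2. A reflection inequality for fBm $W^H$, $H\in(0,1/2]$

For $c>0$ and $t\ge0$ put
$$Y^-_t:=\tfrac12(Y_{c-t}-Y_{c+t}),\qquad Y^+_t:=\tfrac12(Y_{c-t}+Y_{c+t})-Y_c .$$
The processes $Y^-$ and $Y^+$ are uncorrelated, hence independent. Let $\mathcal M=\sigma(|Y^-_t|,\ t\ge0)$.

**Proposition 1.** *If $H\le1/2$, then $\mathbf E(\operatorname{sign}Y^-_d\mid\mathcal M)\ge0$ for all $d>0$. For $d=c$ this conditional expectation equals $\tanh|Y^-_c|$.*

**Proof.** The process $Y^-$ has the covariance of the odd part of $W^H$,
$$\Sigma(s,t)=\tfrac14\big((s+t)^{2H}-|s-t|^{2H}\big),$$
and its mean is $\Sigma(t,c)$. Its law therefore has a density proportional to $\exp(Y_c^-)$ with respect to the centred law. The centred law is symmetric, which gives the second assertion.

Take points $0<t_1<\dots<t_k$ that include $c$ and $d$, and let $\Sigma$ also denote the matrix $(\Sigma(t_i,t_j))$. We show that the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. For $H=1/2$ this is clear, because $\Sigma(s,t)=\min(s,t)/2$.

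For $H<1/2$ the Cameron–Martin space of $W^H$ is the homogeneous Sobolev space of order $H+1/2$. It consists of the continuous $f$ with $f(0)=0$ and
$$\|f\|^2=c_H\iint\frac{(f(x)-f(y))^2}{|x-y|^{2+2H}}\,dx\,dy<\infty .$$
The form $v^{\top}\Sigma^{-1}v$ is the minimum of $\|f\|^2$ over odd $f$ with $f(t_i)=v_i$. For odd $f$,
$$\|f\|^2=2c_H\int_0^\infty\!\!\int_0^\infty\Big[\frac{(f(x)-f(y))^2}{|x-y|^{2+2H}}+\frac{(f(x)+f(y))^2}{(x+y)^{2+2H}}\Big]dx\,dy .$$
Since $|x-y|\le x+y$, the integrand does not increase when $f$ is replaced by $|f|$ on $(0,\infty)$. Hence the form does not increase when each $v_i$ is replaced by $|v_i|$. Taking $v_i=1$, $v_j=-1$ and the other coordinates zero gives $(\Sigma^{-1})_{ij}\le0$.

The vector $(Y^-_{t_i})$ has a density proportional to $\exp(-\frac12v^{\top}\Sigma^{-1}v+v_l)$, where $t_l=c$. Given the absolute values of its coordinates, their signs $\sigma_i$ have probabilities proportional to $\exp(\sum J_{ij}\sigma_i\sigma_j+J\sigma_l)$ with $J_{ij},J\ge0$. Expanding the exponential shows that each $\sigma_i$ has a nonnegative mean. This is Griffiths' first inequality [9]. Now let $\{t_i\}$ increase to a dense set and apply martingale convergence. ∎

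**Proof of Theorem 1.** For $\beta<\beta'$ put
$$\Delta(u,s):=\mathbf E\big[\mu_{\beta'}(u)\mu_\beta(s)-\mu_{\beta'}(s)\mu_\beta(u)\big].$$
This function is finite and continuous, because $\mu_\beta(t)\le\exp(\beta\operatorname{osc}_{[t,t+1]}Y)$. We claim that $\Delta(u,s)\ge0$ for $|u|<|s|$.

By symmetry we may take $s>0$, so that $u=c-d$ and $s=c+d$ with $c,d>0$. Then
$$\Delta(u,s)=\mathbf E\,\frac{2e^{(\beta+\beta')Y^+_d}\sinh((\beta'-\beta)Y^-_d)}{\mathcal I_\beta \mathcal I_{\beta'}},\qquad \mathcal I_\beta:=2\int_0^\infty e^{\beta Y^+_t}\cosh(\beta Y^-_t)\,dt .$$
The variable under the expectation is $\operatorname{sign}Y_d^-$ times a positive function of $Y^+$ and $|Y^-|$. Proposition 1 gives the claim, and also $\Delta(0,s)>0$.

For any bounded nondecreasing $\phi$ it follows that
$$\mathbf E\phi(|U_\beta|)-\mathbf E\phi(|U_{\beta'}|)=\iint_{|u|<|s|}(\phi(|s|)-\phi(|u|))\Delta(u,s)\,du\,ds\ge0,$$
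with strict inequality if $\phi$ is strictly increasing. The maximiser of $Y$ is almost surely unique ([11], Lemma 2.6), so $U_{\beta'}\to\xi_H$ in distribution as $\beta'\to\infty$. All the assertions follow. ∎

**Remark 1.** The sign property of inverse covariance matrices is known for fBm itself when $H\le1/2$. See Eisenbaum [7], and Mönch [14] for a recent use. Combining a reflection with Griffiths' inequality is the method of Messager and Miracle-Solé [13] for the Ising model.

## 3. Efficiency of the MLE in the "signal plus white noise" model

We need a change-of-measure identity of the kind used in [15], [16]. Suppose that $Y=Y'+Y''$ with independent summands. Suppose also that each summand is a centred Gaussian process with stationary increments, vanishing at 0, minus half its variance. The case $Y''=0$ is allowed.

Call a functional $\vartheta$ of $(Y',Y'')$ *equivariant* if it ignores additive constants and increases by $t$ when both paths are translated to the right by $t$.

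**Proposition 2.** *For every equivariant $\vartheta$,*
$$\mathbf E\vartheta^2=\mathbf E\zeta_H^2+\mathbf E(\vartheta-\zeta_H)^2,\qquad \mathbf EU_1^2=2\,\mathbf E\zeta_H^2 .\tag{5}$$

**Proof.** By the Cameron–Martin formula, weighting $\mathbf P$ by $e^{Y_t}$ translates both paths by $t$, up to additive constants.

Let $F(t)\ge0$ be a functional of $(t,Y',Y'')$ that ignores additive constants and is invariant under joint translation of $t$ and the paths. Since $\mu_1(t)=e^{Y_t}\mu_1(0)$, we get $\mathbf EF(t)\mu_1(t)=\mathbf EF(0)\mu_1(-t)$. Hence
$$\mathbf EF(0)=\mathbf E\int F(t)\mu_1(t)\,dt .\tag{6}$$
With $F(t)=(\vartheta-t)^2$ this reads $\mathbf E\vartheta^2=\mathbf E\operatorname{Var}(\mu_1)+\mathbf E(\vartheta-\zeta_H)^2$. The choice $\vartheta=\zeta_H$ gives $\mathbf E\operatorname{Var}(\mu_1)=\mathbf E\zeta_H^2$, and (5) follows. ∎

**Proof of Theorem 2, except (4).** The convergence of the ratio follows from Theorem A. So does (3), once (2) is known.

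**Step 1: $r(H)>1$.** By (5), $r(H)\ge1$, and equality means that $\xi_H=\zeta_H$ almost surely. Suppose this holds. Let $f\le0$ be a nonzero smooth function supported in $[1,2]$. The laws of $Y$ and $Y+f$ are equivalent, so the two functionals also coincide almost surely for $Y+f$.

On the event $\{\xi_H<0\}$, which has positive probability, adding $f$ leaves the maximiser in place. It also removes mass to the right of $\zeta_H$, and so strictly decreases the mean. This is a contradiction.

**Step 2: $H\le1/2$.** Theorem 1 and (5) give $\mathbf E\xi_H^2<\mathbf EU_1^2=2\mathbf E\zeta_H^2$.

**Step 3: $H>1/2$.** Let $\bar\Phi$ be the standard normal tail. For $0<s<t$ we have $\mathbf EW_s^HW_t^H\ge s^{2H}$. Slepian's inequality and time inversion give
$$\mathbf P(\xi_H>x)\le\mathbf P\Big(\sup_{t\ge x}Y_t\ge0\Big)\le\mathbf P\Big(\sup_{v\ge x^{2H}}(W^{1/2}_v-v/2)\ge0\Big)=2\bar\Phi(x^H/2).\tag{7}$$
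The two-point argument of Ziv and Zakai [20] gives
$$\mathbf P(|\zeta_H|\ge x/2)\ge\mathbf P(\zeta_H\ge x/2)+\mathbf E\big[e^{Y_x};\zeta_H<x/2\big]\ge\mathbf E\min(1,e^{Y_x})=2\bar\Phi(x^H/2).$$
Put $z_H=\int_0^\infty x\bar\Phi(x^H/2)\,dx$. Integrating the two bounds, we obtain $\mathbf E\xi_H^2\le8z_H$ and $\mathbf E\zeta_H^2\ge z_H$. Thus $r(H)\le8$.

As $H\to1$, the process $Y$ converges weakly on compact sets to $uG-u^2/2$, where $G$ is standard normal. By (7) the variables $\xi_H^2$ are uniformly integrable, so $\mathbf E\xi_H^2\to\mathbf EG^2=1$. Also $z_H\to1$, whence $r(H)\to1$. ∎

**Remark 2.** The factor 2 is not tied to quadratic loss. For $0<p\le2$ the kernel $|s-\vartheta|^p+|t-\vartheta|^p-|s-t|^p$ is positive semidefinite. So for $H\le1/2$ and every equivariant $\vartheta$, Theorem 1 and (6) give
$$\mathbf E|\xi_H|^p\le\mathbf E|U_1|^p=\mathbf E\iint|s-t|^p\mu_1(s)\mu_1(t)\,ds\,dt\le2\,\mathbf E|\vartheta|^p .$$

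## 4. The variances of the limit distributions as $H\to0$

For small $H$ the second moments come from rare samples in which the likelihood has two comparable clusters, one at the true value and one far away (Proposition 4). Given the coarse structure of a cluster, its maximum fluctuates at least as much as a Gumbel variable (Proposition 5). As a result, the MLE chooses the wrong cluster asymptotically as often as a posterior draw does.

### 4.1. A decomposition of fBm by scales

Put $N=1/(2H)\to\infty$ and $n=N-1$. We measure time in units of $(2N)^N$, so that $\operatorname{Var}Y_t=2N|t|^{1/N}$. The two functionals then become $\xi=\xi_H/(2N)^N$ and $\zeta=\zeta_H/(2N)^N$.

We use Takenaka's representation [19]. Let $\omega$ be white noise on $\mathbb R\times(0,\infty)$ and let $e_t(v,x)=(nx^{-N})^{1/2}I\{t<v<t+x^N\}$. For $0\le b<z<\infty$ set
$$V^{b,z}_t=\int_{\mathbb R\times(b,z)}e_t\,d\omega,\qquad V_t^{b,\infty}=\int_{\mathbb R\times(b,\infty)}(e_t-e_0)\,d\omega .$$
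Disjoint ranges of $x$ give independent processes. The process $V^{b,z}$ is stationary, with covariance
$$K_{b,z}(t)=n\int_b^z(1-|t|x^{-N})_+\,dx,$$
which vanishes for $|t|\ge z^N$. The increments of $V^{b,\infty}$ have variance
$$\gamma_b(t)=2n\int_b^\infty\min(1,|t|x^{-N})\,dx=\begin{cases}2b|t|b^{-N},&|t|<b^N,\\ 2N(|t|^{1/N}-b)+2b,&|t|\ge b^N.\end{cases}\tag{8}$$
Hence we may take $Y=V^{0,\infty}-\gamma_0/2$.

We use three standard facts. The first is Gaussian concentration. The other two follow from it, from (8) and from Dudley's entropy bound.

**(G1)** Let $F$ be the maximum, or the logarithm of the integral of the exponential, of a Gaussian process with variance at most $\sigma^2$. Then $\mathbf Ee^{\lambda(F-\mathbf EF)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**(G2)** For bounded $b$ and $b<z\le\infty$, each exponential moment of the oscillation of $V^{b,z}$ over an interval of length $b^N$ is bounded uniformly in $N$.

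**(G3)** For $0\le b<b'\le\infty$ we have $\mathbf E\max_{[0,z^N]}V^{b,b'}\le\text{const}\cdot N\sqrt z$, with an absolute constant.

From now on fix $1<b<b'<a<2$ and write
$$V=V^{0,a},\qquad L=V^{b,b'},\qquad w=\operatorname{Var}L_0=n(b'-b),$$
$$m(x)=\sqrt{2/x},\qquad B(z)=\log a+\int_a^z\min_{0<\lambda\le1}\Big(\frac1{\lambda x}+\frac\lambda2\Big)dx .$$
Thus $B'(z)=\frac12+\frac1z$ on $(a,2]$, $B'=m$ on $[2,\infty)$, and $B(2)=\log2+\frac{2-a}2$.

The next proposition adapts the free energy computation for the continuous random energy model of Bovier and Kurkova [2]. See also Fyodorov and Bouchaud [8].

**Proposition 3.** *For fixed $z>0$ and $\delta>0$,*
$$\mathbf E\max_{[0,z^N]}V^{0,z}=2\sqrt{2z}\,N+o(N),\qquad \mathbf E\log\int_0^{z^N}e^{V^{a,z}}=NB(z)+o(N)\quad(z>a),\tag{9}$$
$$\mathbf E\max_{[0,z^N]}(V^{0,z}+\delta L)\le2\sqrt{2z}\,N+(\delta+\delta^2/2)\,m(b)\,w+o(N).\tag{10}$$
*Uniformly in $z\in[2,8]$,*
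$$\mathbf E\Big(\int_0^{z^N}e^{V^{a,z}}\Big)^{-4}\le e^{-4NB(z)+o(N)} .\tag{11}$$

**Proof.** *Upper bounds.* Let $F_x$ be either functional in (9), with $x$ in place of $z$. Put $[F]_\lambda=\lambda^{-1}\log\mathbf Ee^{\lambda F}$. This quantity is nondecreasing in $\lambda>0$ and is at least $\mathbf EF$.

For $x<x'$, cover $[0,x'^N]$ by at most $2(x'/x)^N$ intervals of length $x^N$, and bound $V^{x,x'}$ on each by its maximum. Use $(\max y_i)^\lambda\le\sum y_i^\lambda$ or, for the integral and $\lambda\le1$, $(\sum y_i)^\lambda\le\sum y_i^\lambda$. With (G1) and (G2) this gives
$$[F_{x'}]_\lambda\le[F_x]_\lambda+N\Big(\frac1\lambda\log\frac{x'}x+\frac\lambda2(x'-x)\Big)+O(1).$$

Iterate this along a fixed fine partition. For the integral, take the nonincreasing exponents $\lambda=\min(1,m(x))$ and start from $F_a=N\log a$. For the maximum, take $\lambda=m(x)$ and start from a small $x_0$, where $[F_{x_0}]_{m(x_0)}=O(N\sqrt{x_0})$ by (G1) and (G3). The sums obtained are Riemann sums for $B(z)$ and for $\int_0^zm=2\sqrt{2z}$.

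For (10), the term $\lambda(x'-x)/2$ is multiplied by $(1+\delta)^2$ on $(b,b')$. Scales of $L$ above $z$ contribute $O(1)$ by (G2).

*Lower bounds.* Take an equally spaced partition $x_0<\dots<x_k=z$, with $x_0=a$ for the integral and $x_0$ small for the maximum. Call $[0,z^N]$ the interval of level $k$. In each interval of level $j$ choose $k_j=\lfloor(x_j/x_{j-1})^N/2\rfloor$ intervals of level $j-1$, of length $x_{j-1}^N$ and at mutual distances at least $x_{j-1}^N$.

Attach an independent $\mathcal N(0,n(x_j-x_{j-1}))$ variable to each interval of level $j$, $1\le j<k$. On the union of the intervals of level 0, let $\bar V_t$ be the sum of the variables attached to the intervals containing $t$.

If the smallest interval containing $s$ and $t$ has level $j\ge1$, then $|s-t|\ge x_{j-1}^N$. Hence
$$\mathbf E(V^{x_0,z}_s-V^{x_0,z}_t)^2\ge2n(x_{j-1}-x_0)=\mathbf E(\bar V_s-\bar V_t)^2 .$$
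By the Sudakov–Fernique inequality, whose proof in [3] covers both functionals, it suffices to bound them from below for $\bar V$.

At each vertex of the tree let $G_i$ be the variables attached to its children, and $F_i$ the functionals of their subtrees. Use
$$\log\sum e^{G_i+F_i}\ge\log\sum e^{G_i}+\sum\pi_iF_i,\qquad \pi_i\propto e^{G_i},$$
where the $\pi_i$ are independent of the $F_i$. For the maximum, select the largest $G_i$ instead.

Now apply the formula for Derrida's random energy model ([1], Chapter 9). For $e^{Nl+o(N)}$ independent $\mathcal N(0,nv)$ variables, $N^{-1}\mathbf E\log\sum e^{G_i}$ and $N^{-1}\mathbf E\max G_i$ converge to the minimum of $l/\lambda+\lambda v/2$ over $0<\lambda\le1$ and over $\lambda>0$, respectively. Summing over the levels gives Riemann sums for the same integrals. This proves (9).

*Proof of (11).* For small $\delta$, choose $z'>a$ from a finite grid so that $\delta\le z-z'\le2\delta$. Restrict the integral to $\lceil N\rceil$ intervals of length $z'^N$ at mutual distances at least $z'^N$. Let $F_i$ be the logarithms of the integrals of $\exp V^{a,z'}$ over them. The $F_i$ are independent; let $\bar F$ be their average.

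Condition on $V^{a,z'}$. By Jensen's inequality, the logarithm of the integral in (11) is at least $\bar F$ plus a weighted average of $V^{z',z}$. This average is centred normal with variance at most $2\delta N$. So by (G1) the left side of (11) is at most
$$e^{16\delta N}\,\mathbf Ee^{-4\bar F}\le e^{16\delta N-4\mathbf EF_1+O(1)} .$$
Apply (9) and let $\delta\to0$. ∎

### 4.2. The samples that produce the variance

Let $C=V^{a,\infty}-\gamma_a/2$ be the coarse part of the log-likelihood. Then $Y=C+V+K_{0,a}$ up to an additive constant. Put
$$p(u)=\mathbf E\Big[e^{C_u}\Big/\int e^{C}\Big].$$
The functional $\vartheta=\int te^{C_t}dt/\int e^C$ is equivariant, and the proof of Proposition 2 also applies with $C$ in place of $Y$. Therefore
$$2\,\mathbf E\zeta^2\le2\,\mathbf E\vartheta^2=\int u^2p(u)\,du .\tag{12}$$

For $u=y^N$, $y\ge2$, define
$$C^*_t=V_t^{a,\infty}-\tfrac14\big(\gamma_a(t)+\gamma_a(t-u)-\gamma_a(u)\big),\qquad \Pi=\frac{e^{(C_0^*+C_u^*)/2}}{\int e^{C^*}},\qquad d\mathbf Q=\frac{\Pi}{\mathbf E\Pi}\,d\mathbf P .$$
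The Cameron–Martin formula for the weight $e^{C_u/2}$ gives, for $F\ge0$,
$$p(u)=e^{-\gamma_a(u)/8}\,\mathbf E\Pi,\qquad \mathbf E\Big[F(C,V)\frac{e^{C_u}}{\int e^C}\Big]=p(u)\,\mathbf E_{\mathbf Q}F(C^*,V).\tag{13}$$
Under $\mathbf Q$ the noise below scale $a$ keeps its law and stays independent of the noise above $a$.

For $j\in\{0,u\}$ let $I_j=[j-9^N,j+9^N]$, and let $\mathcal R$ be the complement of $I_0\cup I_u$. Put $B_*=\log2-\frac{2-a}2$.

**Proposition 4.** *(i) We have $\int u^2p(u)\,du=54^{N+o(N)}$. The share of $\{11^N\le|u|\le13^N\}$ in this integral tends to 1.*

*(ii) Let $y=y_N\in[11,13]$. Then $V_u^{10,\infty}=o_{\mathbf Q}(N)$. There is $c>0$ such that, for $j\in\{0,u\}$ and every $\delta>0$,*
$$\log\int_{I_j}e^{C^*}=NB_*+o_{\mathbf Q}(N),\qquad \log\int_{\mathcal R}e^{C^*}\le N(B_*-c)+o_{\mathbf Q}(N),\tag{14}$$
$$\max_{I_j}(C^*+V)=N(2+a)+o_{\mathbf Q}(N),\qquad \sup_{\mathcal R\cup[-a^N,a^N]}(C^*+V+K_{0,a})\le N(2+a-c)+o_{\mathbf Q}(N),\tag{15}$$
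$$\max_{I_j}(C^*+V+\delta L)\le N(2+a)+(\delta+\delta^2/2)\,m(b)\,w+o_{\mathbf Q}(N).\tag{16}$$

**Proof.** We compare $\mathbf Q$ with a Gaussian measure. Let $\rho(dz)=-m'(z)dz$ on $[2,8]$. This measure has mass $1/2$. For $x>a$ put $h(x)=\rho((x,\infty))$ and $g=\frac12+h$. Thus $g=1$ on $(a,2]$, $g=m$ on $[2,8]$, and $g=\frac12$ beyond 8. Set
$$G=\sum_{j\in\{0,u\}}\int V_j^{a,z}\rho(dz),\qquad d\tilde{\mathbf P}=e^{G-\operatorname{Var}G/2}d\mathbf P,\qquad \Xi=e^{-G}\Pi .$$
Then $\mathbf E\Pi=e^{\operatorname{Var}G/2}\,\tilde{\mathbf E}\Xi$, and
$$\tfrac12\operatorname{Var}G=N\int_a^\infty h^2+N\int_y^\infty h^2+O(1).$$

**Step 1: an upper bound, uniform in $y\ge2$.** We have
$$-\log\Xi=\sum_j\int\Big[V^{a,z}_j+\log\int e^{C^*_t-C^*_j}dt\Big]\rho(dz).$$
Restrict the inner integral to $[j,j+z^N]$. By (8), $\gamma_a(u+z^N)-\gamma_a(u)\le2N(z-y)_++2z$. So the expression in brackets is at least
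$$\log\int_j^{j+z^N}e^{V^{a,z}}-\operatorname{osc}_{[j,j+z^N]}V^{z,\infty}-\tfrac N2(z-a)-\tfrac N2(z-y)_+-O(1).$$

Under $\tilde{\mathbf P}$, the process $V^{a,z}$ acquires a nonnegative drift. The drift acquired by $V^{z,\infty}$ has bounded oscillation on $[j,j+z^N]$. Apply Jensen's inequality for the probability measure $\sum_j\rho(dz)$, then the Cauchy–Schwarz inequality, (11) and (G2). This gives
$$(\tilde{\mathbf E}\Xi^2)^{1/2}\le\exp\Big\{-N\kappa+N\int_y^\infty h+o(N)\Big\},\tag{17}$$
where, by integration by parts,
$$\kappa:=2\int\Big(B(z)-\frac{z-a}2\Big)\rho(dz)=\log2+2\int_2^8h^2 .$$
Since $\int_2^8h^2=4\log2-\frac52$, relations (13) and (17) yield
$$N^{-1}\log p(y^N)\le\psi(y)+o(1),\qquad \psi(y):=3-\log32-\frac y4+\int_y^\infty(h+h^2).\tag{18}$$

**Step 2: assertion (ii) under $\tilde{\mathbf P}$.** Let $y\in[11,13]$. We show that each relation in (ii), with any fixed multiple of $N$ allowed as the error, fails with $\tilde{\mathbf P}$-probability exponentially small in $N$. For $V_u^{10,\infty}$ this is clear, since it is centred with variance $O(N)$.

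Write $z=\operatorname{dist}(t,\{0,u\})^{1/N}$. Direct computation gives
$$\tilde{\mathbf E}C^*_t=-n\int_a^\infty g(x)\Big[\min\Big(1,\frac{|t|}{x^N}\Big)+\min\Big(1,\frac{|t-u|}{x^N}\Big)-\min\Big(1,\frac u{x^N}\Big)\Big]dx=-Nd(z)+O(1+z),$$
where $d(z)=\int_a^{\max(a,z)}g+\frac12(z-y)_+$.

Consider first the set $k\le z\le k+1$ for a large integer $k$. There $d(z)\ge k-8$. By (G3) the centred processes have expected maxima $O(N\sqrt k)$, and their variances are $O(Nk)$. So the maximum and the log-integral over this set are below $-Nk/2$, except with probability $e^{-\text{const}\cdot Nk}$. Summing over $k$ disposes of all large $z$.

Split the remaining range into thin shells $z_1\le z\le z_2$. Each shell is covered by four intervals of length $z_2^N$. On each interval the centred part of $C^*+V$ is a sum of three terms:

- a copy of $V^{0,z_2}$;
- a centred normal variable of variance $O(N)$;
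- a term controlled by (G2).

The same holds for $C^*$, with $V^{a,z_2}$, when $z_2>a$.

By (9) and (G1), the maximum and the log-integral over a shell are at most $N$ times
$$2\sqrt{2z}-d(z)\qquad\text{and}\qquad B(\max(a,z))-d(z),$$
up to arbitrarily small errors. Both functions are nondecreasing up to 2, constant on $[2,8]$, and strictly decreasing afterwards. Their maximal values are $2+a$ and $B_*$. The interval $[j,j+2^N]$ gives the matching lower bounds.

On $\mathcal R$ we have $z\ge9$ and $K_{0,a}=0$. For $|t|=z^N\le a^N$ we have $K_{0,a}(t)\le N(a-z)$, and $2\sqrt{2z}+a-z\le2\sqrt{2a}<2+a$. This gives (14) and (15). Relation (16) follows in the same way from (10).

**Step 3: passage to $\mathbf Q$.** Let $y\in[11,13]$. In $\tilde{\mathbf P}$-probability,
$$G/N\to2\int_a^8h^2,\qquad C^*_u/N\to0,\qquad N^{-1}\log\int e^{C^*}\to B_* .$$
Hence $-N^{-1}\log\Xi\to2\int_a^8h^2+B_*=\kappa$, and so $\tilde{\mathbf E}\Xi\ge e^{-N\kappa-o(N)}$. Together with (17) this gives, for any event $\mathcal E$,
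$$\mathbf Q(\mathcal E)=\tilde{\mathbf E}[\Xi;\mathcal E]/\tilde{\mathbf E}\Xi\le e^{o(N)}\,\tilde{\mathbf P}(\mathcal E)^{1/2}.$$
Assertion (ii) now follows from Step 2.

The lower bound on $\tilde{\mathbf E}\Xi$ also shows that (18) is an equality, uniformly on $[11,13]$. We have
$$\int u^2p(u)\,du=2N\int_0^\infty y^{3N-1}p(y^N)\,dy,$$
and the range $y\le2$ contributes at most $4^N$. On $[2,\infty)$ the function $3\log y+\psi(y)$ has derivative $3/y-g(y)^2$. This derivative equals $1/y$ up to 8 and $3/y-1/4$ afterwards. So the function has a unique maximum, at $y=12$, with value $\log54$. Laplace's method gives (i). ∎

### 4.3. Fluctuations of the maximum

For $\lambda\ge1$ put
$$c_\lambda:=\int_0^1\!\!\int_0^1\Big(\frac{\log v}{\log v'}\Big)^{1/(2\lambda)}dv\,dv'=\frac{\pi}{2\lambda\sin(\pi/(2\lambda))}.$$
In particular $c_1=\pi/2$. All maximisers below are almost surely unique by [11], Lemma 2.6.

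**Proposition 5.** *Let $f_N$ be nonrandom continuous functions on compact intervals, which may depend on $N$. Let $A_N$ be the maximum of $f_N+V$ and $\tau$ its location. Suppose that, along a sequence $N\to\infty$, $\mathbf P(L_\tau\ge\lambda w)\to0$ and $A_N$ converges in distribution to a real random variable $A$. Then*
$$\mathbf Ee^{A/2}\;\mathbf Ee^{-A/2}\ge c_\lambda .$$

**Proof. Step 1: a scale at which $\tau$ is spread out.** The link between small fluctuations and a delocalised maximiser is familiar from [4].

Put $x_j=ae^{-j/N}$ for $0\le j\le N\log(a/b')$, and let $\mathcal G_j$ be generated by $\omega$ on $\mathbb R\times(x_j,a)$. Let $\phi=\tanh$, and define the measures
$$\nu_j(dt)=\mathbf E[\phi'(A_N);\tau\in dt\mid\mathcal G_j].$$
For square integrable $\ell$ supported in $\mathbb R\times(x_{j+1},x_j)$, Gaussian integration by parts gives
$$\mathbf E\Big[\phi(A_N)\int\ell\,d\omega\,\Big|\,\mathcal G_j\Big]=\int\langle\ell,e_t\rangle\,\nu_j(dt).$$
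Maximising over $\ell$ of norm one bounds from below the conditional variance of the corresponding martingale difference. Therefore
$$1\ge\operatorname{Var}\phi(A_N)\ge\sum_j\mathbf E\iint K_{x_{j+1},x_j}(s-t)\,\nu_j(ds)\nu_j(dt).$$

The kernel is nonnegative, and it is bounded away from zero for $|s-t|\le x_j^N/6$. The sum has of order $N$ terms. So for some nonrandom $j=j_N$,
$$\mathbf E\sup_t\nu_j([t,t+x_j^N])^2=O(1/N).$$
Write $x=x_j\ge b'$ and $\mathcal G=\mathcal G_j$. Since $A_N$ is tight and $\phi'>0$,
$$\delta_N:=\sup_t\mathbf P(\tau\in[t,t+x^N]\mid\mathcal G)+\mathbf P(L_\tau\ge\lambda w\mid\mathcal G)\to0\quad\text{in probability}.$$

**Step 2: comparison with a Gumbel law.** In this step all probabilities are conditional on $\mathcal G$. The remaining randomness is $V^{0,x}$, which contains $L$.

Let $F$ be the distribution function of $A_N$ and $q$ its quantile function. The function $F$ is continuous. Indeed, the integral of $\omega$ over a long rectangle has the same positive covariance with all the relevant $V_t^{0,x}$, so $A_N$ has an independent normal summand.

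Cut the interval into pieces of length $x^N$, and put $k=\lceil\delta_N^{-1/2}\rceil$. Remove the interior of every $k$-th piece, choosing the residue class so that $\tau$ is removed with probability at most $1/k$. The noise on the remaining blocks is independent from block to block.

Let $A^{(i)}$ and $\tau_i$ be the maximum and its location in block $i$. Put $p_i(y)=\mathbf P(A^{(i)}>y)$. Then
$$F(y)\le\prod_i(1-p_i(y))\le F(y)+1/k .\tag{19}$$

Fix $v\in(0,1)$ and let $y=q(v)$. For an event $\mathcal E_i\subset\{A^{(i)}>y\}$ determined by block $i$, (19) gives
$$v\,\mathbf P(\mathcal E_i)\le\mathbf P(\mathcal E_i,\ A^{(l)}\le y\text{ for all }l\ne i).$$
The events on the right are disjoint. On the $i$-th of them $\tau=\tau_i$, unless $\tau$ was removed. Hence
$$\max_ip_i(y)\le\frac{k\delta_N+1/k}v\to0,\qquad \sum_i\mathbf P(A^{(i)}>y,\ L_{\tau_i}\ge\lambda w)\le\frac{\delta_N+1/k}v\to0 .\tag{20}$$
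By (19) and (20), $\sum_ip_i(y)\to-\log v$.

We claim that for $s>0$
$$p_i(y+s)\ge e^{-\lambda s-s^2/(2w)}\,\mathbf P(A^{(i)}>y,\ L_{\tau_i}<\lambda w).\tag{21}$$
First replace the block by a finite set. For a point $t$ of this set, shift the noise by $(s/w)e_t$ on $\mathbb R\times(b,b')$. This adds $sK_{b,b'}(\cdot-t)/w$ to the path, which equals $s$ at $t$ and is smaller elsewhere.

The shift therefore maps the event $\{\tau_i=t,\ A^{(i)}>y,\ L_t<\lambda w\}$ into $\{\tau_i=t,\ A^{(i)}>y+s\}$. Its Cameron–Martin factor is $\exp(-sL_t/w-s^2/(2w))$. Summing over $t$ gives (21) for finite sets. Letting the sets become dense gives (21) in general.

From (19)–(21),
$$F(q(v)+s)\le\exp\Big(-\sum_ip_i(y+s)\Big)\le v^{\exp(-\lambda s)}+o(1).$$
Thus, for fixed $0<v<v'<1$,
$$q(v')-q(v)\ge\frac1\lambda\log\frac{\log v}{\log v'}-o_{\mathbf P}(1).\tag{22}$$

**Step 3: removing the conditioning.** Let a bar denote truncation to $[-M,M]$. By the Cauchy–Schwarz inequality,
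$$\mathbf Ee^{\bar A_N/2}\,\mathbf Ee^{-\bar A_N/2}\ge(\mathbf E\Psi^{1/2})^2,\qquad \Psi:=\int_0^1\!\!\int_0^1\cosh\frac{\bar q(v')-\bar q(v)}2\,dv\,dv' .$$
Given $\delta>0$, tightness shows that for large $M$ we have $\bar q=q$ on $[\delta,1-\delta]$ with probability at least $1-\delta$. On this event apply (22) over the square $[\delta,1-\delta]^2$. Letting $N\to\infty$, then $M\to\infty$, then $\delta\to0$ gives the assertion. ∎

### 4.4. Proof of (4)

Fix $\lambda>m(b)$, and let $I'_u=[u-2\cdot9^N,u+2\cdot9^N]$. If $\xi\in I_u$, then $I_u'$ contains $[\xi-9^N,\xi+9^N]$. Hence
$$\int I\{\xi\in I_u\}\frac{e^{C_u}}{\int_{I'_u}e^C}\,du\le1 .$$
Multiply by $\xi^2$, take expectations, and use (13) and symmetry. We get
$$\mathbf E\xi^2\ge2\int_{11^N}^{13^N}(u-9^N)^2p(u)J(u)\,du,\qquad J(u):=\mathbf E_{\mathbf Q}\Big[\frac{\int e^{C^*}}{\int_{I_u'}e^{C^*}};\ \xi^*\in I_u\Big],\tag{23}$$
where $\xi^*=\arg\max(C^*+V+K_{0,a})$. We show that, for every sequence $u\in[11^N,13^N]$,
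$$\liminf_{N\to\infty}J(u)\ge\frac2\pi c_\lambda .\tag{24}$$

**Step 1: the relative height of the two clusters.** Put $\eta=V_u^{10,\infty}$, $\sigma^2=\operatorname{Var}\eta=\gamma_{10}(u)\ge2N$, and
$$\chi(t)=\frac{\gamma_{10}(t)+\gamma_{10}(u)-\gamma_{10}(t-u)}{2\gamma_{10}(u)} .$$
Then $C^\perp=C^*-\eta\chi$ is independent of $\eta$ under $\mathbf P$. By (8) and the subadditivity of $\gamma_{10}$, we have $0\le\chi\le1$. Moreover, $\chi=O(0.9^N)$ on $I_0$ and $1-\chi=O(0.9^N)$ on $I_u$.

Set
$$\eta_0=\log\frac{\int_{I_0}e^{C^\perp}}{\int_{I_u}e^{C^\perp}},\qquad \eta_1=\eta-\eta_0,\qquad f=C^\perp+\eta_0\chi ,$$
so that $C^*=f+\eta_1\chi$. Note that
$$\eta_1=\log\int_{I_u}e^{C^*}-\log\int_{I_0}e^{C^*}+O(0.9^N|\eta|).$$
By Proposition 4, $\eta_1$ and $\eta_0$ are $o_{\mathbf Q}(N)$. Consequently (14)–(16) also hold for $f$. In addition, $\int_{I_u}e^f/\int_{I_0}e^f\to1$ in $\mathbf Q$-probability.

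Under $\mathbf Q$, the conditional density of $\eta_1$ given $C^\perp$ and $V$ is proportional to
$$\exp\Big\{-\frac{(\eta_0+s)^2}{2\sigma^2}\Big\}\frac{e^{s/2}}{\int e^{f+s\chi}},\qquad s\in\mathbb R .$$
This function is log-concave. Divided by its value at 0, it converges in probability to $2e^{s/2}/(1+e^s)$, locally uniformly in $s$. Log-concavity controls the tails. So the conditional law of $\eta_1$ converges in total variation, in probability, to the law with density $e^{s/2}/(\pi(1+e^s))$.

**Step 2: the choice made by the MLE.** Let $A_j=\max_{I_j}(f+V)$ for $j\in\{0,u\}$, and put $D=A_0-A_u$. Fix $M$ and work on $\{|\eta_1|\le M\}$, outside an event of vanishing probability.

By (14), the ratio of integrals in $J(u)$ equals $1+e^{-\eta_1}+o(1)$. By (15), $\xi^*\in I_u$ as soon as $\eta_1>D+O(0.9^N)$. Step 1 now gives
$$J(u)\ge\frac1\pi\,\mathbf E_{\mathbf Q}\int_{-M}^Me^{-s/2}I\{s>D\}\,ds-o(1).$$
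The reflection $t\mapsto u-t$ preserves the joint $\mathbf Q$-law of $f$ and $V$, up to additive constants. Hence $D$ is symmetric. Averaging over $\pm D$ gives
$$J(u)\ge\frac2\pi\Big(\mathbf E_{\mathbf Q}\cosh\frac{\min(|D|,M)}2-e^{-M/2}\Big)-o(1).\tag{25}$$

**Step 3: application of Proposition 5.** Let $\tau_j$ be the location of $A_j$. By (15) and (16) for $f$,
$$\delta L_{\tau_j}\le\max_{I_j}(f+V+\delta L)-A_j\le(\delta+\delta^2/2)\,m(b)\,w+o_{\mathbf Q}(N).$$
Taking $\delta$ small, we see that $\mathbf Q(L_{\tau_j}\ge\lambda w)\to0$. So there are sets $\mathcal F_N$ of functions such that $\mathbf Q(f\in\mathcal F_N)\to1$ and $\mathbf Q(L_{\tau_j}\ge\lambda w\mid f)\to0$ uniformly over $\mathcal F_N$, for both $j$.

We claim that
$$\lim_{M\to\infty}\liminf_{N\to\infty}\inf_{f\in\mathcal F_N}\mathbf E_{\mathbf Q}\Big[\cosh\frac{\min(|D|,M)}2\,\Big|\,f\Big]\ge c_\lambda .\tag{26}$$
Otherwise there are sequences $M\to\infty$, $N\to\infty$ and nonrandom $f\in\mathcal F_N$ along which the expectation stays below some $c'<c_\lambda$. Along them $D$ is tight.

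For nonrandom $f$ the variables $A_0$ and $A_u$ are independent, because the distance between $I_0$ and $I_u$ exceeds $a^N$. Hence both are tight after a median of $A_0$ is subtracted. Pass to independent limits $A$ and $A'$ along a subsequence. Fatou's lemma, the inequality between the arithmetic and geometric means, and Proposition 5 give
$$c'\ge\mathbf E\cosh\frac{A-A'}2\ge\big(\mathbf Ee^{A/2}\,\mathbf Ee^{-A/2}\,\mathbf Ee^{A'/2}\,\mathbf Ee^{-A'/2}\big)^{1/2}\ge c_\lambda .$$
This contradiction proves (26). Relations (25) and (26) give (24).

**Step 4: conclusion.** Combining (23), (24), Proposition 4(i), (2) and (12), we obtain
$$\Big(\frac2\pi c_\lambda-o(1)\Big)\int u^2p(u)\,du\le\mathbf E\xi^2<2\,\mathbf E\zeta^2\le\int u^2p(u)\,du .$$
Therefore $\liminf_{H\to0}r(H)\ge4c_\lambda/\pi$. We may choose $b<b'<a<2$ with $b$ arbitrarily close to 2, and then $\lambda$ arbitrarily close to $m(2)=1$. Since $c_1=\pi/2$, it follows that $r(H)\to2$.

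The same inequalities give $\mathbf E\zeta_H^2=(2N)^{2N}54^{N+o(N)}$, which is the second relation in (4). Theorem 2 is proved. ∎

## 5. Conclusions

In the cusp model of [12] the MLE is asymptotically inefficient for every order of the singularity. For discontinuous and unbounded signals, $-1/2<\alpha\le0$, its efficiency always exceeds $1/2$, and it tends to $1/2$ as $\alpha\to-1/2$. The excess risk of the MLE, about 40% in the roughest case simulated in [12], thus approaches 100%.

Two features suggested by those simulations are not proved here: the monotonicity of $r(H)$, and the bound $r(H)<2$ on the whole range $1/2<H<1$. In that range our proof of Proposition 1 does not apply, and we have shown only that $1<r(H)\le8$ and that $r(H)\to1$ as $H\to1$.
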